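# Niche overlap as associative memory: multiple attractors in Lotka–Volterra systems on structured networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lotka–Volterra communities in which competition grows with the number of shared binary traits. On an Erdős–Rényi network, dynamic mean field theory predicts a direct passage from a unique fixed point to divergent abundances. We ask how far this prediction extends to other networks. We first divide the species into two hidden guilds, keeping the links reciprocal and pairwise independent, with connectance $c$. In the limit of a small ratio $\alpha$ of traits to interaction partners, a bias larger than $\sqrt{2\alpha(1-c)}$ towards links between guilds opens a new phase. The dynamics is bounded, and the Lyapunov function has two local minima recalling each trait. We obtain explicit boundaries, outside which the ground state recalls no trait. At small $\alpha$, a phase with two stable fixed points per trait exists on every dense reciprocal network whose most negative eigenvalue is macroscopic and isolated. Finally, on all dense reciprocal networks and for all fixed $\alpha$, multiple attractors require a self-interaction asymptotically at most twice its value at the onset of divergence. The factor two is optimal.

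## I. Introduction

Associative memory is one of the best understood effects of quenched disorder. Hebbian couplings turn random patterns into attractors [1,2], and the number of patterns can be proportional to the size of the system [3]. There are versions for general graphs [4], for two-layer networks [5] and for non-negative, unbounded activities [6].

In ecology, the Lotka–Volterra model with Gaussian interactions has a phase with multiple attractors [7,8], and evolving interactions can store past states of a community [9]. Niche overlap gives Hopfield couplings of the opposite sign, because similar species compete. Rozas Garcia, Crumpton and Galla [10] analysed this model on randomly diluted networks. They found that linear instability coincides with the divergence of abundances, and inferred that there is no multiple-attractor phase. Such a phase is also reported absent from an orthogonally invariant model [11]. The rigorous results of Ref. [12] for Wigner and Wishart interactions concern a regime with a unique equilibrium.

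In this paper we show that the conclusion of Ref. [10] depends sensitively on the network. Suppose that links run preferentially between two guilds. The carriers of a trait in one guild then favour the non-carriers in the other, and are favoured in return. On a complete bipartite network this gives the couplings of Ref. [5]. Abundances do not saturate, however, so this feedback might only bring divergence forward. It might also be destroyed by the noise from dilution. We prove three results for $N$ species and $P$ traits.

1. For two guilds with reciprocal links, we find the exact region in which the ground state recalls a trait, taking $N\to\infty$ and then $\alpha\to0$. Throughout this region the dynamics is bounded and the Lyapunov function has at least $2P$ local minima (Theorem 1).
2. At small $\alpha$, any dense network that is nearly symmetric in operator norm, and whose most negative eigenvalue is macroscopic and isolated, has a bounded phase with $2P$ stable fixed points (Theorem 2). Every large reciprocal network meets this condition after an arbitrarily small fraction of its pairs is altered.
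3. On dense reciprocal networks, a bounded phase with multiple attractors spans asymptotically at most a factor of two in the self-interaction. This constant is optimal (Theorem 3).

Sec. II introduces the model. Secs. III and IV treat two guilds, and Sec. V treats general networks. We discuss the results in Sec. VI. The longer estimates are proved in the appendices.

## II. Model definitions

As in Ref. [10], the abundances $x_i\ge0$ follow

$$
\dot x_i=x_i\Big[1-ux_i+\sum_jA_{ij}x_j\Big],\qquad A_{ij}=-\frac{c_{ij}}{cN}\sum_{\mu=1}^P\xi_i^\mu\xi_j^\mu . \tag{1}
$$

The traits $\xi_i^\mu=\pm1$ are independent and unbiased, and $P=\alpha cN$. They form an $N\times P$ matrix $\Xi$ with rows $\xi_i$ and columns $\xi^\mu$. The network $c_{ij}\in\{0,1\}$ has $c_{ii}=0$ and is independent of the traits. It is *reciprocal* if $c_{ij}=c_{ji}$. The constant $c>0$ is fixed, and equals the connectance in our random examples.

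For vectors indexed by species we write $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Products and positive parts of vectors are taken entrywise. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix. 'With high probability' (w.h.p.) refers to $N\to\infty$. Define

$$
u_c=\max_{y\ge0,\ \|y\|=1}\langle y,Ay\rangle,\qquad F(x)=\tfrac12\langle x,(u-A)x\rangle-\langle\mathbf 1,x\rangle .
$$

The following standard facts identify $u_c$ as the onset of divergence.

**Lemma 1.** *If $u>u_c$, all trajectories are bounded. On a reciprocal network, moreover:*

*(a) If $u<u_c$, an open set of initial conditions diverges in finite time.*

*(b) $F$ is a Lyapunov function. Its local minima on $x\ge0$ are fixed points. They are asymptotically stable unless $u$ is one of the finitely many eigenvalues of principal submatrices of $A$.*

*Proof.* Put $S=\sum_ix_i$, $\nu=x/S$ and $a=\nu^T(A-u)\nu$. Then $\dot S=S+aS^2$. For $u>u_c$ we have $a\le-(u-u_c)/N$, so $S$ is bounded. For symmetric $A$, the derivative $\dot a$ is $2S$ times the variance of $((A-u)\nu)_i$ under $\nu$. Hence $a(0)>0$ forces finite-time divergence, which proves (a).

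Next, $\dot F=-N\sum_ix_i(\partial_iF)^2$ is negative away from fixed points. If no principal submatrix of $u-A$ is singular, there are finitely many fixed points. Local minima are then strict, and Lyapunov's theorem applies. ∎

We call a global minimum of $F$ a *ground state*.

## III. Mean field analysis for two guilds

### A. Effective energy

Fix $c\in(0,1)$ and give each species an independent unbiased label $s_i=\pm1$. Given the labels, draw the links $c_{ij}=c_{ji}$ independently with means

$$
\bar c_{ij}=c\,(1-\gamma s_is_j).
$$

After averaging over the labels, the links are pairwise independent with mean $c$. Their first and second moments are therefore exactly those of the reciprocal ensemble of Ref. [10]. We measure the bias and the self-interaction in units of the dilution noise,

$$
\sigma=\sqrt{\alpha(1-c)},\qquad \gamma=g\sigma,\qquad u=w\sigma ,
$$

with $g,w>0$ fixed. Let $H$ be the matrix with entries $\eta_i^\mu=s_i\xi_i^\mu$. The order parameters are the overlaps

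$$
m_\mu(x)=g\,\langle\eta^\mu,x\rangle/\|x\| .
$$

The interaction matrix splits as

$$
A=\frac\gamma NHH^T-\frac1N\Xi\Xi^T+(1-\gamma)\alpha c\,\mathbb I+\sigma W,
$$

where $W_{ii}=0$ and $W_{ij}=-(c_{ij}-\bar c_{ij})\,\xi_i\cdot\xi_j/(cN\sigma)$. For $\Delta\ge0$ and $m\in\mathbb R^P$ put

$$
\mathcal H_{\Delta,m}(y)=\tfrac12\langle y,Wy\rangle+\langle\Delta\mathbf 1+Hm,y\rangle,\qquad \pi(y)=\sum_\mu\langle\xi^\mu,y\rangle^2 .
$$

Completing a square gives, for $\|y\|=1$ and any $m$,

$$
\begin{aligned}
\frac{u-\langle y,Ay\rangle}{2\sigma}-\Delta\langle\mathbf 1,y\rangle
={}&\frac w2+\frac{|m|^2-|m-m(y)|^2}{2g}\\
&-\mathcal H_{\Delta,m}(y)+\frac{\pi(y)}{2\sigma}+O(\sqrt\alpha).
\end{aligned}\tag{2}
$$

For $\Delta>0$ the left-hand side is $\sigma\Delta^2F(x)$, evaluated at $x=y/(\sigma\Delta)$.

Let $z$ be a standard Gaussian variable with density $\varphi$. We use the functions $f_0(\Delta)=\mathbb P(\Delta+z>0)$ and $f_n(\Delta)=\mathbb E(\Delta+z)_+^n$ of Ref. [10]. They satisfy

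$$
f_2'=2f_1,\qquad f_1'=f_0,\qquad f_1=\Delta f_0+\varphi,\qquad f_2=f_0+\Delta f_1 .
$$

With $\eta$ uniform on $\{\pm1\}^P$, set $\Lambda(\Delta,m)^2=\mathbb Ef_2(\Delta+\eta\cdot m)$.

**Proposition 1.** *Fix $c,g,R,\varepsilon$. For each sufficiently small $\alpha>0$ the following hold w.h.p.*

*(i) $\mathcal H_{\Delta,m}(y)\le\Lambda(\Delta,m)+\varepsilon$ for all $0\le\Delta\le R$, all $|m|\le R$ and all $y\ge0$ with $\|y\|=1$.*

*(ii) Let $\Delta,t\in[0,R]$ be fixed in advance. For each $m=\pm te_\mu$ there is a $y\ge0$ with $\|y\|=1$, $\pi(y)\le2\alpha$ and $\mathcal H_{\Delta,m}(y)\ge\Lambda(\Delta,m)-\varepsilon$.*

The proof is in Appendix B. The idea of matching a Gaussian comparison bound by message passing is taken from Montanari and Richard [13].

### B. Selection of a single trait

For $\Delta,t\ge0$ define

$$
\psi_\Delta(t)=\frac{f_2(\Delta+t)+f_2(\Delta-t)}2,\qquad p_\Delta(t)=\frac{f_0(\Delta+t)+f_0(\Delta-t)}2 .
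$$

Then $\psi_\Delta''=2p_\Delta$, and the identities above give

$$
\psi-p=\tfrac12(\Delta\,\partial_\Delta\psi+t\,\partial_t\psi)\ge0 . \tag{3}
$$

As in the Hopfield model [2], a convexity argument shows that overlap is best concentrated on one pattern.

**Lemma 2.** *We have $\Lambda(\Delta,m)^2\le\psi_\Delta(|m|)$, with equality for $m=\pm te_\mu$. Suppose that $\Delta$ and $|m|$ lie in a compact subset of $(0,\infty)$ and that $\max_\mu|m_\mu|\le0.9|m|$. Then the difference between the two sides is bounded below by a positive constant independent of $P$.*

*Proof.* For $\Delta=0$ both sides equal $(1+|m|^2)/2$. For $\Delta,t>0$ we have $2p_\Delta'(t)=\varphi(\Delta+t)-\varphi(\Delta-t)<0$. Hence $\psi_\Delta'(t)/t$ strictly decreases, and $X\mapsto\psi_\Delta(\sqrt X)$ is strictly concave. Jensen's inequality for $X=(\eta\cdot m)^2$ gives the first claim.

Under the further assumptions,

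$$
\operatorname{Var}X=2\Big(|m|^4-\sum_\mu m_\mu^4\Big)\ge0.38|m|^4,
$$

while $\mathbb EX^4$ is bounded. So $X$ lies a fixed distance from its mean with probability bounded below. At such points the concave function lies a fixed amount below its tangent at $\mathbb EX$, by compactness. ∎

### C. Fixed point analysis

We are left with a function of two variables,

$$
\Phi(\Delta,t)=\frac1{\Delta^2}\Big[\frac w2+\frac{t^2}{2g}-\sqrt{\psi_\Delta(t)}\Big],\qquad \Delta>0,\ t\ge0 .
$$

Since $\psi_0(t)=(1+t^2)/2$, the maximum of $2\sqrt{\psi_0(t)}-t^2/g$ is

$$
w_c(g)=\begin{cases}\sqrt2,&g\le\sqrt2,\\[2pt] g/2+1/g,&g>\sqrt2.\end{cases} \tag{4}
$$

The triangle inequality gives $\sqrt{\psi_\Delta}\le\sqrt{\psi_0}+\Delta$, and therefore

$$
\Delta^2\Phi\ge(w-w_c)/2-\Delta . \tag{5}
$$

Also, $\Phi(\Delta,0)<0$ for $\Delta>w/2$, and $\Phi>0$ for large $t$ at bounded $\Delta$. For $w>w_c$ it follows that $\Phi$ has a minimum $\Phi_*<0$, and that its sublevel sets at negative levels are compact.

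Let $\chi(\Delta)=f_0/\sqrt{f_2}$. Then $\chi'=-\Delta(f_0^2-\varphi f_1)/f_2^{3/2}$. The bracket vanishes at $-\infty$ and has derivative $\varphi f_2>0$. Hence $\chi$ decreases strictly from $1/\sqrt2$ to $0$ on $[0,\infty)$. For $g>\sqrt2$ we can thus define $\Delta_g$ and $w_m$ by

$$
\chi(\Delta_g)=1/g,\qquad w_m(g)=g\,f_0(\Delta_g)+1/g . \tag{6}
$$

Note that $w_m>w_c$, because $f_0(\Delta_g)>1/2$.

**Lemma 3.** *Let $w>w_c$. If $g>\sqrt2$ and $w<w_m$, all minimisers of $\Phi$ have $t>0$. Otherwise they all have $t=0$.*

*Proof.* Write $\ell=\sqrt\psi$. Since $\Phi$ extends to a smooth even function of $t$, both partial derivatives vanish at a minimiser. Using Eq. (3), these conditions become

$$
t/g=\psi_\Delta'(t)/(2\ell),\qquad w=\ell+p/\ell .
$$

Suppose that $t=0$. The condition $\partial_t^2\Phi\ge0$ reads $\chi(\Delta)\le1/g$, and $w=\chi+f_0/\chi$. The last expression has derivative $\chi'(1-f_2/f_0)+\varphi/\chi>0$. If $g>\sqrt2$, we obtain $\Delta\ge\Delta_g$ and hence $w\ge w_m$.

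Suppose that $t>0$. Then $\ell=g\bar p$, where $\bar p$ is the average of $p_\Delta$ over $[0,t]$. We have $p<\bar p<f_0(\Delta)$ and $\ell^2\ge f_2(\Delta)$, so $\chi(\Delta)>\bar p/\ell=1/g$. This forces $g>\sqrt2$ and $\Delta<\Delta_g$. Finally, $w=g\bar p+p/(g\bar p)<w_m$. ∎

## IV. Phase diagram for two guilds

**Theorem 1.** *Fix $c\in(0,1)$, $g>0$, $w>w_c(g)$ and $\varepsilon>0$. For each sufficiently small $\alpha>0$ the following hold w.h.p. in the model of Sec. III.*

*(a) $|u_c/\sigma-w_c|\le\varepsilon$, and all trajectories are bounded.*

*(b) Suppose that $g>\sqrt2$ and $w<w_m(g)$. For each trait $\mu$ and each sign, $F$ has a local minimum with*

$$
\pm m_\mu>0.9|m|,\qquad |m|>t_0, \tag{7}
$$

*where $t_0>0$ depends only on $g$ and $w$. These $2P$ minima are separated by barriers in $F$ whose height is bounded below independently of $N$. Every ground state satisfies Eq. (7) for some trait and sign.*

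*(c) In all other cases, every ground state has $|m|\le\varepsilon$.*

By Lemma 1, the minima in (b) are asymptotically stable fixed points unless $u$ takes one of finitely many sample-dependent values.

*Proof.* We use Proposition 1 with a large $R$ and a small tolerance $\zeta$, and take $\alpha$ so small that all $O(\sqrt\alpha)$ terms are below $\zeta$. W.h.p. $\|H\|\le C\sqrt N$, so $|m(y)|\le R$ for all $y$.

Set $\Delta=0$ in Eq. (2). Part (i) with $m=m(y)$ gives $u_c/\sigma\le w_c+O(\zeta)$. Part (ii), at the $t$ which attains Eq. (4), gives the reverse bound. With Lemma 1 this proves (a).

Next consider any $x$ with $\sigma F(x)\le\Phi_*/2$, and put $\Delta=1/(\sigma\|x\|)$ and $m=m(x)$. Since $u>u_c$ we have $\sigma F\ge-1/\Delta$, so $\Delta\le2/|\Phi_*|\le R$. Eq. (2) and part (i) give

$$
\sigma F(x)\ge\Phi(\Delta,|m|)+\frac{\sqrt{\psi_\Delta(|m|)}-\Lambda(\Delta,m)-2\zeta}{\Delta^2}. \tag{8}
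$$

By Eq. (5) and Lemma 2, $\Delta\ge(w-w_c)/4$ once $\zeta$ is small. Consequently $\sigma F\ge\Phi_*-O(\zeta)$ everywhere.

Now fix a minimiser $(\Delta,t)$ of $\Phi$. Part (ii) and Eq. (2) provide, for each $\mu$ and each sign, a state $x$ with

$$
\sigma F(x)\le\Phi_*-\frac{|m(x)\mp te_\mu|^2}{2g\Delta^2}+O(\zeta). \tag{9}
$$

Comparison with the lower bound shows that $|m(x)\mp te_\mu|^2=O(\zeta)$.

Choose a small $\theta>0$, and then $\zeta\ll\theta$. The compact set $\mathcal L=\{x\ge0:\sigma F\le\Phi_*+\theta\}$ contains the states in Eq. (9) and all ground states. By Eq. (8), each point of $\mathcal L$ has $(\Delta,|m|)$ close to a minimiser of $\Phi$, and has $\psi_\Delta(|m|)-\Lambda^2=O(\theta)$. Lemma 3 now gives (c).

In case (b), Lemmas 2 and 3 show that $\mathcal L$ is covered by the $2P$ disjoint open sets defined by Eq. (7). It therefore splits into $2P$ compact pieces. By Eq. (9), each piece contains a state with $\sigma F\le\Phi_*+\theta/2$. The minimum of $F$ over a piece is a local minimum of $F$, and any path between two pieces must leave $\mathcal L$. ∎

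For example, $g=2$ gives the window $1.5<u/\sigma<2.39\ldots$. The upper boundary has a simple meaning. At small $\alpha$, the quantity $\chi(\Delta)/\sigma$ is the modulus of the integrated response found in Ref. [10]. Recall begins when its product with $\gamma$ reaches one.

## V. General networks and their eigenvalue spectrum

### A. Networks with an isolated negative eigenvalue

We now fix an arbitrary network and put $B_{ij}=-c_{ij}/(cN)$. Let $\gamma_1\ge\gamma_2$ be the two largest eigenvalues of $\bar B=(B+B^T)/2$. They correspond to the two most negative eigenvalues of the symmetrised network. Negative modes of a competition kernel are also known to cause clustering along a continuous niche axis [14].

**Theorem 2.** *For all $c,\varepsilon>0$ there are $\delta>0$ and $N_0$ with the following property. Suppose that $N\ge N_0$, $1\le P\le\delta N$, $\|B-\bar B\|\le\delta$ and*

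$$
\max\{\gamma_1/2,\gamma_2\}+\varepsilon\le u\le\gamma_1-\varepsilon .
$$

*Then, with probability at least $1-e^{-\delta N}$, we have $|u_c-\gamma_1/2|<\varepsilon$ and all trajectories are bounded. Moreover, there are $2P$ distinct asymptotically stable fixed points $x^{\mu,\pm}$ with*

$$
\big\|x^{\mu,\pm}-(\mathbf 1\pm h\,\xi^\mu)_+/u\big\|\le\varepsilon ,
$$

*where the vector $h$ does not depend on the traits.*

The proof is in Appendix C. For two guilds with a fixed bias $\gamma>0$ we have $\gamma_1\to\gamma$ and $\gamma_2\to0$, which gives the window $\gamma/2<u<\gamma$. This remains true for any correlation between $c_{ij}$ and $c_{ji}$, because $B$ is within $O(N^{-1/2})$ in norm of its mean given the labels.

**Corollary.** *For every $\rho\in(0,1)$ there is a $\delta>0$ such that each sufficiently large reciprocal network can be altered on at most $\rho N^2$ pairs so that Theorem 2 applies, for $P\le\delta N$, on an interval of $u$ of length $\delta$.*

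*Proof.* Put $L=1/c$. With probability $\rho$, redraw each pair as a Bernoulli variable of mean $(1-v_iv_j)/2$, where $|v_i|\le1$. Up to $o(1)$ in norm, the new matrix is

$$
B_1+\frac{\rho L}{2N}vv^T,\qquad B_1=(1-\rho)B-\frac{\rho L}{2N}\mathbf 1\mathbf 1^T .
$$

Let $\lambda$ be the top eigenvalue of $B_1$.

If $\lambda\ge\rho L/8$, take $v$ to be a top eigenvector with $\|v\|=\lambda/L$. The eigenvalue equation gives $|v_i|\le1$. The top eigenvalue rises by at least $\rho^3L/128$, and the others are unchanged.

Otherwise take a sign vector with $\langle v,B_1v\rangle\ge N^{-1}\operatorname{tr}B_1$. Then $\gamma_1\ge\rho L/2-o(1)$, while $\gamma_2\le\rho L/8+o(1)$ by interlacing. ∎

The number of attractors can be much larger than $2P$. Take $k$ disjoint complete bipartite networks, each with $n=cN$ species on either side. Each has $\gamma_1=1$ and $\gamma_2=0$. For fixed $u\in(1/2,1)$ and $P=\lfloor\delta n\rfloor$, Theorem 2 gives $(2P)^k$ stable fixed points with probability at least $1-ke^{-\delta n}$. At fixed connectance this number is $(2P)^{1/(2c)}$. If we leave the dense regime and let $n$ be a large multiple of $\log N$, it is $\exp[\Omega(N\log\log N/\log N)]$.

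### B. Maximal width of the multiple-attractor phase

**Theorem 3.** *Take any reciprocal network, any $P$ and any $\varepsilon>0$. With probability at least*

$$
1-\frac1N-\frac{12\,\alpha\log N}{cN\varepsilon^2},
$$

*the system has, for every $u>2u_c+\varepsilon$, a fixed point attracting all positive initial conditions. No constant smaller than two has this property for all networks and all $\alpha$.*

*Proof.* Let $v$ be a top eigenvector of $A$ with $|v|=1$. Write $v=v_+-v_-$ and $a=v_++v_-$. Then

$$
\lambda_{\max}(A)+a^TAa=2v_+^TAv_++2v_-^TAv_-\le2u_c .
$$

Reversing all traits of a random set of species preserves the distribution of $A$. It replaces $A$ by $DAD$, where $D$ is a diagonal matrix of independent signs, and it leaves $\lambda_{\max}$ and $a$ unchanged. Since $A_{ii}=0$,

$$
\mathbb E_D(a^TDADa)^2=2\sum_{i\ne j}A_{ij}^2a_i^2a_j^2\le2\max_{ij}A_{ij}^2 .
$$

By Hoeffding's inequality, $\max_{ij}A_{ij}^2\le6\alpha\log N/(cN)$ except with probability $1/N$. Chebyshev's inequality now gives $\lambda_{\max}\le2u_c+\varepsilon$ with the stated probability. When $u-A$ is positive definite, Eq. (1) has a globally attracting fixed point [15, Theorem 3.2.1].

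For optimality, apply Theorem 2 to the balanced complete bipartite network. At small $\alpha$ it gives $u_c<1/2+\varepsilon$, together with $2P$ attractors at $u=1-\varepsilon$. ∎

## VI. Discussion

Niche overlap does not by itself exclude alternative stable states. The prediction of Ref. [10] cannot be extended to all networks with the same first and second moments of the links. At small $\alpha$, a bias of order $\sqrt\alpha$ is enough to make the community an associative memory for its own traits. Binary traits matter in this mechanism. For Gaussian traits the distribution of $\eta\cdot m$ would depend only on $|m|$, and Lemma 2 would select no direction.

Our results do not contradict Ref. [10] on Erdős–Rényi networks. The boundaries in Eqs. (4) and (6) are asymptotic in $\alpha$, and Theorem 1(c) concerns ground states only, so it does not exclude higher local minima. We have also not shown which attractor is reached from a typical initial condition. The exact boundaries at finite $\alpha$, and for non-reciprocal links, remain open.

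## Appendix A: Probabilistic tools

Besides the inequalities of Hoeffding and Bernstein and standard net arguments [16], we use the following results.

**(T1)** A convex $\ell$-Lipschitz function of independent variables in $[0,1]$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(C\ell^2)}$ (Talagrand; see [16]).

**(T2)** Let $X,X'$ be Gaussian vectors in $\mathbb R^n$ with equal means, and let $D_{ab}=\mathbb E(X_a-X_b)^2-\mathbb E(X'_a-X'_b)^2$. If all $D_{ab}\le0$, then $\mathbb E\max X\le\mathbb E\max X'$. In general these expectations differ by at most $(\max|D_{ab}|\log n)^{1/2}$ [17].

**(T3)** A symmetric matrix with independent centred entries $|W_{ij}|\le b_{ij}$ has $\mathbb E\|W\|\le C\max_i(\sum_jb_{ij}^2)^{1/2}+C\max_{ij}b_{ij}\sqrt{\log N}$ [18].

**(T4)** For a vector $\xi$ of independent signs,

$$
\mathbb P(|\xi^TQ\xi-\operatorname{tr}Q|>t)\le2\exp\big[-C^{-1}\min\{t^2/\|Q\|_F^2,\ t/\|Q\|\}\big].
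$$

An $n\times P$ matrix of independent signs has norm at most $C(\sqrt n+\sqrt P+t)$, except with probability $2e^{-t^2}$ [16].

**(T5)** A symmetric matrix with entries bounded by $L/N$ is within $\theta$ in operator norm of its block average over some partition into at most $r(L,\theta)$ classes of nearly equal size. This is the Frieze–Kannan weak regularity lemma, combined with the bound on the four-cycle density by the cut norm [19, Chaps. 8 and 9].

**Lemma 4.** *For all $R,\varepsilon>0$ there is a $\delta>0$ with the following property. Let $X_1,\dots,X_n$, with $n\le N$, be independent vectors in $\mathbb R^d$, with $d\le\delta N$. Suppose that each $X_i\cdot m$ has sub-Gaussian norm at most $R|m|$. Let $f$ be 1-Lipschitz with $|f(0)|\le1$. Then, except with probability $Ce^{-\delta N}$,*

$$
\sup_{|m|\le R}\Big|\frac1N\sum_i\big[f(X_i\cdot m)^2-\mathbb Ef(X_i\cdot m)^2\big]\Big|\le\varepsilon .
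$$

*Proof.* For fixed $m$, Bernstein's inequality gives an exponentially small failure probability. Taking $f(t)=t$ on a $1/4$-net of the sphere shows that $N^{-1}\sum_i(X_i\cdot m)^2\le C|m|^2$ for all $m$. The expression in the lemma is then $C$-Lipschitz on the ball. A union bound over a net of size $(C/\varepsilon)^d$ completes the proof. ∎

## Appendix B: Proof of Proposition 1

Constants in this appendix do not depend on $\alpha$, and it suffices to obtain errors $O(\varepsilon)$. Put $T=N^{1/100}$, and call a set $I$ of species *small* if $|I|\le N/T^2$. Let $V_{ij}=(\xi_i\cdot\xi_j)^2/P$ for $i\ne j$, and $V_{ii}=0$. W.h.p.,

$$
\begin{gathered}
\|\Xi\|\le C\sqrt N,\qquad \|\Xi_I\|\le C\sqrt P\ \text{ for all small }I,\\
\max_{ij} V_{ij}\le6\log N,\qquad \|V-\mathbf 1\mathbf 1^T\|\le N^{4/5}.
\end{gathered}\tag{B1}
$$

Here $\Xi_I$ consists of the rows in $I$. The first three bounds follow from (T4) and Hoeffding's inequality. For the last, expand $\mathbb E\operatorname{tr}(V-\mathbf 1\mathbf 1^T)^4$. Each cycle on four distinct species contributes $(2/P)^4\binom P2$, and the other terms total $O(N^3)$. Markov's inequality then applies.

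Given traits and labels satisfying Eq. (B1), the entries of $W$ are independent and centred, with

$$
\mathbb EW_{ij}^2=(1+O(\gamma))V_{ij}/N,\qquad W_{ij}^2\le CV_{ij}/N .
$$

Since $\sum_jV_{ij}\le\|\Xi\|^2$, (T3) and (T1) give $\|W\|\le C$, both in expectation and w.h.p.

### 1. Gaussian replacement

Let $G$ be a symmetric Gaussian matrix with independent centred entries of variance $(1+\delta_{ij})/N$.

**Lemma 5.** *Condition on traits and labels satisfying Eq. (B1). Let $Y\subset[0,T]^N$ be a non-empty compact subset of $\{\|y\|\le1\}$, let $\|K\|\le C$, and put*

$$
Z(W)=\max_{y\in Y}\big[\tfrac12\langle y,Wy\rangle+\langle K,y\rangle\big].
$$

*For small $\alpha$ and large $N$, uniformly in $Y$ and $K$,*

$$
\mathbb P\big(|Z(W)-\mathbb EZ(G)|>\varepsilon\big)\le2e^{-\varepsilon^2N/C}.
$$

*Proof.* For $y,y'\in Y$, Eq. (B1) gives

$$
N^{-2}\sum_{ij}V_{ij}y_iy_i'y_jy_j'=\langle y,y'\rangle^2+O(T^2N^{-1/5}). \tag{B2}
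$$

Thus $Z$ is a convex function of the links with Lipschitz constant $C/\sqrt N$. By (T1) it remains to compare expectations.

Replace $Y$ by an $\varepsilon'$-net of size at most $(3/\varepsilon')^N$, at a cost $C\varepsilon'$. Then replace the maximum by $(TN)^{-1}\log\sum\exp(TN\,\cdot)$, at a cost $o(1)$. The third derivative of this function with respect to one entry $W_{ij}$ is at most $CT^8/N$. We exchange the entries one at a time for Gaussians of equal variance. By Taylor's formula the total change in expectation is $O(T^8N^{-1/2}\log^{3/2}N)=o(1)$.

Now return to the maximum over the net. By Eq. (B2), the resulting Gaussian process has covariance

$$
[\langle y,y'\rangle^2+O(\gamma)+o(1)]/(2N).
$$

The process defined by $G$ has covariance $\langle y,y'\rangle^2/(2N)$. By (T2), the expected maxima differ by at most $C[(\gamma+o(1))\log(3/\varepsilon')]^{1/2}$. Choose first $\varepsilon'$ and then $\alpha$ small. ∎

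### 2. Upper bound

Given $y$, let $I=\{i:y_i>T\}$, which is small. Write $y=y'+y''$, where $y''$ is the restriction to $I$. Put $\rho=\|y''\|^2$ and $\tau=\|y'\|=\sqrt{1-\rho}$. Then

$$
\mathcal H_{\Delta,m}(y)=\tfrac12\langle y',Wy'\rangle+\langle K,y'\rangle+\tfrac12\langle y'',Wy''\rangle+\langle\Delta\mathbf 1+Hm,y''\rangle,
$$

where $K$ is the restriction of $\Delta\mathbf 1+Hm+Wy''$ to $I^c$.

The last term is $O(\sqrt\alpha)$ by Eq. (B1). The third is $O(\varepsilon)$ w.h.p., uniformly in $y''$. Indeed, Hoeffding's inequality gives a failure probability $\exp[-\Omega(N/\log N)]$ for each vector, whereas the vectors with small support have a net of size $\exp[O(N^{0.98}\log N)]$.

For the first two terms, fix $I$ and condition also on the links touching $I$. Then $K$ ranges over a bounded subset of a known subspace of dimension at most $P+|I|+1$. Let $Y$ consist of the vectors in $[0,T]^N$ which vanish on $I$ and have norm $\tau$. The corresponding $Z(W)$ involves only links within $I^c$. We apply Lemma 5 for $K$ in an $\varepsilon$-net and $\tau$ in a finite grid. For small $\alpha$, its tail bound permits a union over all these choices and all $I$. Other values of $\tau$ are reached by scaling $y'$ down to the grid.

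Let $\mathbf z$ be a standard Gaussian vector. For two points of $Y$ with inner product $r$, the increment of $\frac12\langle y',Gy'\rangle$ has variance $(\tau^4-r^2)/N$. This is at most $2\tau^2(\tau^2-r)/N$, the corresponding variance for $\tau\langle\mathbf z,y'\rangle$. Also, $\langle K+\tau\mathbf z,y'\rangle\le\tau\|(K+\tau\mathbf z)_+\mathbf 1_{I^c}\|$. Writing $k_\tau(a)=\mathbb E(a+\tau z)_+^2$, we obtain from (T2)

$$
\mathcal H_{\Delta,m}(y)\le\tau\Big[\frac1N\sum_{i\notin I}k_\tau(K_i)\Big]^{1/2}+O(\varepsilon). \tag{B3}
$$

To evaluate the sum, condition instead on the labels and on $\Xi_I$ only. We have

$$
K_i=X_i\cdot(\Delta,m,y''/\sqrt N),\qquad X_i=\big(1,\eta_i,\sqrt N(W_{ij})_{j\in I}\big).
$$

The $X_i$ with $i\notin I$ are independent. They are uniformly sub-Gaussian, as one sees by conditioning on the links and using $\|\Xi_I\|\le C\sqrt P$. The function $\sqrt{k_\tau}$ is 1-Lipschitz. Lemma 4 therefore replaces the sum in Eq. (B3) by its expectation, simultaneously for all small $I$ and all parameters.

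Given $\xi_i$, the variable $(Wy'')_i$ is centred. Averaged over $\xi_i$, its variance is $(1+O(\gamma))\rho$. Since $k_\tau''\le2$,

$$
\mathbb Ek_\tau(K_i)\le S+\rho+O(\gamma),\qquad S=\mathbb Ek_\tau(\Delta+\eta\cdot m).
$$

The derivative of $S$ with respect to $\tau^2$ is $\mathbb P(\Delta+\eta\cdot m+\tau z>0)\ge1/2$. Hence $S+\rho\ge1/2$ and $\Lambda^2\ge S+\rho/2$. It follows that

$$
\tau^2(S+\rho)=S+\rho-\rho(S+\rho)\le\Lambda^2 .
$$

Together with Eq. (B3), this proves (i).

### 3. Lower bound

Let $K=\Delta\mathbf 1\pm t\eta^\mu$, so that $\Lambda^2=\psi_\Delta(t)$, and write $p=p_\Delta(t)$. Starting from $y^{-1}=0$ and $y^0=\mathbf 1$, iterate

$$
z^{k+1}=Gy^k-b_ky^{k-1},\qquad y^{k+1}=(K+z^{k+1})_+/\Lambda ,
$$

where $\Lambda b_k$ is the fraction of positive entries of $y^k$.

We use the state evolution theorem of Bolthausen and Bayati–Montanari, in the form of Ref. [20, Theorem 2.3]. For fixed $k$, the empirical distribution of $(K_i,z_i^1,\dots,z_i^k)$ converges in the quadratic Wasserstein distance. In the limit, $K=\Delta\pm t$ with equal probabilities, and the $z^j$ are jointly Gaussian, centred, of unit variance and independent of $K$. Their correlations $r_k=\mathbb Ez^kz^{k+1}$ obey $r_1>0$ and $r_{k+1}=\mathcal R(r_k)$, where

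$$
\mathcal R(r)=\Lambda^{-2}\,\mathbb E(K+z)_+(K+z')_+,\qquad \mathbb Ezz'=r .
$$

This holds along every deterministic sequence of sign vectors with $|\langle\mathbf 1,\eta^\mu\rangle|\le N^{-1/3}$, and hence uniformly over such vectors. W.h.p. all the $\eta^\mu$ are of this kind.

The Hermite expansion shows that $\mathcal R$ is a power series with non-negative coefficients. We have $\mathcal R(0)>0$ and $\mathcal R(1)=1$, and Eq. (3) gives $\mathcal R'(1)=p/\Lambda^2\le1$. Thus $\mathcal R(r)>r$ on $[0,1)$, and $r_k\to1$. Gaussian integration by parts gives

$$
\langle y^k,Gy^k\rangle=\langle y^k,z^{k+1}\rangle+b_k\langle y^k,y^{k-1}\rangle\to2r_kp/\Lambda .
$$

Also, $\langle K,y^k\rangle\to(\Lambda^2-p)/\Lambda$ and $\|y^k\|\to1$. Fix a large $k$, truncate $y^k$ at $T/2$ and normalise it. W.h.p. over $G$, the resulting $y\in[0,T]^N$ has $\frac12\langle y,Gy\rangle+\langle K,y\rangle\ge\Lambda-\varepsilon$.

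This vector depends only on $G$ and $\eta^\mu$. As the labels are unbiased, it is independent of $\Xi$. Bernstein's inequality then gives $\pi(y)\le2\alpha$, except with probability $2e^{-P/C}$. By Markov's inequality, w.h.p. the traits and labels are such that, for every $\mu$ and sign, both properties of $y$ hold with probability at least $1/2$ over $G$.

Take $Y=\{y\in[0,T]^N:\|y\|=1,\ \pi(y)\le2\alpha\}$. Since $\operatorname{Var}Z(G)\le1/(2N)$, we obtain $\mathbb EZ(G)\ge\Lambda-2\varepsilon$. Lemma 5 and a union bound over the $2P$ choices prove (ii). ∎

## Appendix C: Proof of Theorem 2

Put $L=1/c$. For a matrix $R$, write $\mathcal A(R)_{ij}=R_{ij}\,\xi_i\cdot\xi_j$, so that $A=\mathcal A(B)$. Let $\Pi_I$ be the projection onto the coordinates in $I$. All other notation is local to this appendix.

### 1. Two auxiliary results

**Lemma 6.** *Fix $L,\zeta>0$, take $\theta$ small enough, and then take $N$ large. Suppose that $P\le\theta N$ and $|R_{ij}|\le2L/N$. Except with exponentially small probability:*

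*(a) $\|\mathcal A(R)\Pi_I\|\le\zeta$ and $\|\Pi_I\mathcal A(R)\|\le\zeta$ for all $|I|\le\theta N$.*

*(b) If also $\|R\|\le\theta^2$, then $\|\mathcal A(R)\|\le3\zeta$.*

*Proof.* For $|x|,|y|\le1$ we have $x^T\mathcal A(R)y=\sum_\mu(\xi^\mu)^TQ\xi^\mu$, where $Q_{ij}=x_iR_{ij}y_j$. Here $\|Q\|\le\|Q\|_F\le2L/N$, and the mean has modulus at most $2L\theta$. By (T4), with $C=C(L,\zeta)$,

$$
\mathbb P\big(|x^T\mathcal A(R)y|>\zeta/4\big)\le2\exp\big[-C^{-1}\min\{N/\theta,\ 1/\|Q\|\}\big]. \tag{C1}
$$

Put $\bar\theta=\theta\log(e/\theta)$. There are at most $e^{\bar\theta N}$ sets $I$, each requiring $81^{\theta N}$ pairs of net points. Thus Eq. (C1) bounds all $I\times I$ blocks by $\zeta/2$.

By (T4) we may assume that $\|\Xi_I\|^2\le C\bar\theta N$ for all $I$. Let $y$ be supported on $I$ and $x$ on $I^c$. Given $\Xi_I$, the bilinear form is a weighted sum of independent signs with variance at most $C\bar\theta/N$. Hoeffding's inequality and a union bound over $2^N81^N$ choices bound all $I^c\times I$ blocks by $\zeta/2$. The same argument applies to $R^T$, which proves (a).

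For (b), the entries of $x$ or $y$ with modulus above $(\theta N)^{-1/2}$ occupy at most $\theta N$ coordinates each. By (a) they contribute at most $2\zeta$. The remaining vectors lie in the unit ball of the norm $\max\{|x|,\sqrt{\theta N}\max_i|x_i|\}$, and for them $\|Q\|\le\theta/N$. Apply Eq. (C1) on a $1/4$-net of this ball, of size $9^N$. ∎

**Lemma 7.** *Let $M=u-A$ satisfy $\|M\|\le C_0$. Let $x^0,b^0\ge0$ have disjoint supports, and put $\mathcal T=\{i:b_i^0<\tau\}$. Suppose that $\langle d,Md\rangle\ge\kappa\|d\|^2$ whenever $d$ has at most $\theta N$ non-zero entries outside $\mathcal T$. Suppose also that*

$$
\|Mx^0-\mathbf 1-b^0\|\le\zeta,
$$

*where $\zeta$ is small enough in terms of $C_0,\tau,\kappa,\theta$. Then there is an asymptotically stable fixed point within $2\zeta/\kappa$ of $x^0$.*

*Proof.* For $x\ge0$ put $d=x-x^0$ and $\ell=N^{-1}\sum_{i\notin\mathcal T}x_i\le\|d\|$. At most $\theta N$ entries outside $\mathcal T$ exceed $\ell/\theta$. The other entries outside $\mathcal T$ form a vector of squared norm at most $\ell^2/\theta$. Hence

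$$
\langle d,Md\rangle\ge\tfrac\kappa2\|d\|^2-C\ell^2 .
$$

Since $\langle b^0,d\rangle\ge\tau\ell$, it follows for $\|d\|\le\tau/C$ that

$$
\langle Mx-\mathbf 1,d\rangle\ge\tfrac\kappa2\|d\|^2-\zeta\|d\| . \tag{C2}
$$

Project the map $x\mapsto x-Mx+\mathbf 1$ onto the convex set $\{x\ge0:\|d\|\le\tau/C\}$. Brouwer's theorem gives a point $x^*$ with $\langle Mx^*-\mathbf 1,x-x^*\rangle\ge0$ for all $x$ in this set. Taking $x=x^0$ and using Eq. (C2), we find $\|x^*-x^0\|\le2\zeta/\kappa<\tau/C$.

The ball constraint is thus inactive. So $b^*=Mx^*-\mathbf 1$ is non-negative and vanishes on the support of $x^*$. As $\|b^*-b^0\|=O(\zeta)$, the set $S=\{i:b_i^*=0\}$ has at most $\theta N$ elements outside $\mathcal T$.

The classical Lyapunov function $N^{-1}\sum_i(x_i-x_i^*\log x_i)$ [15] has a strict minimum at $x^*$. With $e=x-x^*$, its time derivative is

$$
-\langle e,Me\rangle-\langle b^*,x\rangle\le-\tfrac\kappa2\|\Pi_Se\|^2+C\|\Pi_{S^c}x\|^2-\langle b^*,x\rangle .
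$$

This is negative in a punctured neighbourhood of $x^*$. ∎

### 2. The recall profile

From now on constants depend only on $c$ and $\varepsilon$. Minimise

$$
\mathcal G(y)=\frac uN\sum_i\big[y_i^2+(|y_i|-1)_+^2\big]-\langle y,\bar By\rangle
$$

over $\mathbb R^N$. Since $\mathcal G\ge(2u-\gamma_1)\|y\|^2-2u\|y\|$, a minimiser $y$ exists and has bounded norm. Put $h=\bar By/u$, so that $|h_i|\le C$. Stationarity reads

$$
h_i=y_i+\operatorname{sgn}(y_i)(|y_i|-1)_+,
$$

or equivalently

$$
y_i=\tfrac12\big[(1+h_i)_+-(1-h_i)_+\big]. \tag{C3}
$$

A top eigenvector of $\bar B$ with norm $\gamma_1/L$ has all entries in $[-1,1]$. Using it as a trial vector gives $\min\mathcal G\le-\varepsilon^3/L^2$. On the other hand, stationarity gives $\mathcal G(y)=-uN^{-1}\sum_i(|y_i|-1)_+$. There is therefore a constant $\tau_0>0$ such that $U=\{i:|h_i|\ge1+\tau_0\}$ has at least $\tau_0N$ elements.

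Let $q_i=h_i/y_i\in[1,2)$, with $q_i=1$ if $y_i=0$. The matrix $u\operatorname{diag}(q)-\bar B$ annihilates $y$. It dominates $u-\bar B$, so its second smallest eigenvalue is at least $\varepsilon$. Its quadratic form is thus at least $\varepsilon\|d_\perp\|^2$, where $d_\perp$ is the component of $d$ orthogonal to $y$.

For $0<\tau\le\tau_0$, let $p$ be the diagonal matrix with $p_i=1$ if $|h_i|<1+\tau$ and $p_i=1/2$ otherwise. Then $1/p_i-q_i\ge-\tau$ everywhere, and $1/p_i-q_i=1/|y_i|\ge1/C$ on $U$. Hence

$$
\langle d,(up^{-1}-\bar B)d\rangle\ge\varepsilon\|d_\perp\|^2+C^{-1}\|\Pi_Ud\|^2-u\tau\|d\|^2 .
$$

Because $\|\Pi_Uy\|\ge\|y\|/C$, the first two terms together are at least $\|d\|^2/C'$, with $C'$ independent of $\tau$. Fixing $\tau$ small, we obtain a constant $\kappa>0$ such that

$$
0\le\lambda_{\max}(p^{1/2}\bar Bp^{1/2})\le u-3\kappa . \tag{C4}
$$

The first inequality holds because the matrix has zero trace.

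For each trait $\mu$ and each sign, define

$$
x^0=(\mathbf 1\pm h\xi^\mu)_+/u,\qquad b^0=(-\mathbf 1\mp h\xi^\mu)_+ .
$$

Species $i$ belongs to $\mathcal T=\{i:b_i^0<\tau\}$ with probability $p_i$, and this event depends only on $\xi_i^\mu$.

### 3. Completion of the proof

Apply Lemma 6(a) to $B$ with tolerance $\kappa/2$. This fixes the $\theta$ to be used in Lemma 7. Now let $\zeta$ be much smaller than all constants chosen so far.

By (T5) and a second use of Lemma 6, for small $\delta$ there is a block average $B_0$ of $\bar B$, with a bounded number $r$ of classes, such that

$$
\|\bar B-B_0\|\le\zeta,\qquad\|A-\mathcal A(B_0)\|\le3\zeta .
$$

Let $v_k$ be the class indicators, scaled so that $\|v_k\|=1$. Put $\beta_{kl}=\langle v_k,\bar Bv_l\rangle$ and $\Omega_{kl}=\langle v_k,pv_l\rangle$. Define $Em=\sum_{k,\nu}m_{k\nu}v_k\xi^\nu$ for $m\in\mathbb R^{rP}$, and let $E^*$ be the adjoint with respect to $\langle\cdot,\cdot\rangle$. Then

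$$
\mathcal A(B_0)=E(\beta\otimes\mathbb I)E^* .
$$

The rows of $E$ are independent and symmetric, with sub-Gaussian norm $O(\sqrt r)$. We apply Lemma 4 to these rows, to the rows multiplied by the indicator of $\mathcal T$, and to the rows extended by $x_i^0$. For small $\delta$ this gives

$$
\begin{gathered}
\|E^*E-\mathbb I\|\le\zeta,\qquad \big|\,\|(Em)_+\|^2-\tfrac12\big|\le\zeta\quad\text{for }|m|=1,\\
\|E^*\Pi_{\mathcal T}E-\Omega\otimes\mathbb I\|\le\zeta^2,\qquad |E^*x^0-\mathbb E[E^*x^0]|\le\zeta .
\end{gathered}\tag{C5}
$$

In particular, $\|A\|\le C$.

*Onset of divergence.* For $x\ge0$, the second estimate gives

$$
|E^*x|=\max_{|m|=1}\langle Em,x\rangle\le(\tfrac12+\zeta)^{1/2}\|x\| .
$$

As $\lambda_{\max}(\beta)\le\gamma_1$, we get $u_c\le\gamma_1/2+O(\zeta)$. Conversely, let $m$ be a unit top eigenvector of $\beta$ tensored with $e_1$, and take $x=(Em)_+$. Then $\mathbb E[E^*x]=m/2$, and Lemma 4 applies to $x$ as it did to $x^0$. Thus $\langle x,Ax\rangle=\gamma_1/4+O(\zeta)$, and $u_c=\gamma_1/2+O(\zeta)$. Boundedness follows from Lemma 1.

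*Residual.* By Eq. (C3),

$$
\mathbb E[E^*x^0]=\pm u^{-1}(\langle v_k,y\rangle)_k\otimes e_\mu .
$$

Therefore $Ax^0$ is within $O(\zeta)$ of $\pm\xi^\mu B_0y/u$, and hence of $\pm h\xi^\mu$. Since $Mx^0-\mathbf 1-b^0=\pm h\xi^\mu-Ax^0$, the residual in Lemma 7 is $O(\zeta)$.

*Stability.* Put $Q=E^*\Pi_{\mathcal T}E$. The non-zero eigenvalues of $\Pi_{\mathcal T}\mathcal A(B_0)\Pi_{\mathcal T}$ are those of $Q^{1/2}(\beta\otimes\mathbb I)Q^{1/2}$. By Eq. (C5), this matrix is within $O(\zeta)$ of $\Omega^{1/2}\beta\Omega^{1/2}\otimes\mathbb I$. The non-zero eigenvalues of the latter are those of $p^{1/2}B_0p^{1/2}$.

Eq. (C4) now gives $\langle d,Ad\rangle\le(u-2\kappa)\|d\|^2$ for $d$ supported on $\mathcal T$. By our choice of $\theta$, admitting $\theta N$ further coordinates costs at most $\kappa\|d\|^2$. Lemma 7 thus provides a stable fixed point within $O(\zeta)$ of each $x^0$.

*Distinctness.* By Hoeffding's inequality, any two of the vectors $\pm\xi^\mu$ differ on at least a third of $U$. There the corresponding profiles differ by $2|y_i|/u\ge2/u$. For small $\zeta$, the $2P$ fixed points are therefore distinct.

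We have used $O(P^2)$ events, each with exponentially small failure probability. Decreasing $\delta$ completes the proof. ∎
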